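# A direct proof of the sequential back-door criterion for plans with hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl and Robins gave a graphical criterion under which the effect of a sequence of actions can be computed from passive observations, although some variables are unmeasured. We prove their theorem directly from the product formula that defines a causal model. At each stage, the error made by the adjustment has one sign for all outcomes and has total zero, so it vanishes. The proof uses no calculus of actions, no counterfactuals and no theorem on conditional independence. Its one graphical lemma also yields their rule for choosing the covariates.

## 1 INTRODUCTION

This paper is about predicting the outcome of a plan from records of treatments that other people chose, partly on information that was never written down. The causal diagram is known, but only some of its variables are observed. The sequential back-door criterion [Pearl & Robins 1995, Theorem 1] gives conditions on the diagram under which the G-formula of Robins (1986) makes the right prediction. Our purpose is to simplify its proof.

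A two-stage example, modelled on the one in their paper, shows what has to be explained. A first treatment $X_1$ is prescribed on the basis of an unrecorded history $U_1$. A symptom $Z$ responds to $X_1$, to $U_1$ and to a hidden state of health $U_2$. The second treatment $X_2$ depends on $X_1$ and $Z$, and survival $Y$ depends on both treatments and on $U_2$. To impose a plan we must remove the factors $p(x_1|u_1)$ and $p(x_2|x_1,z)$ from the joint distribution, but the first of these is unknown. The theorem says that, as far as $Y$ is concerned, we may divide by the observable quantities $P(x_1)$ and $P(x_2|x_1,z)$ instead.

Pearl and Robins give two proofs. The first applies Rules 2 and 3 of the do-calculus, which are themselves proved on a diagram augmented with intervention nodes [Pearl 1995]. The second constructs an auxiliary distribution for each stage and invokes a result of Robins (1987). Dawid and Didelez (2008, 2010) use mixed regimes, with an influence diagram for each stage. The shortest route we know is through single-world intervention graphs [Richardson & Robins 2013; see also Malinsky et al. 2019]. There one constructs counterfactual variables, shows that their distribution factorizes over a split graph, reads off their independencies, and returns to observed variables by consistency.

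Each of these proofs translates the problem into one about conditional independence. Each then cites the theorem that $d$-separation implies independence [Verma & Pearl 1988, Lauritzen et al. 1990]. That citation carries much of the difficulty: the cited theorem already follows from the one-action case of the criterion (Appendix II).

The proof below needs neither the translation nor the citation. It subtracts the observable factor from the unknown one and examines the sign of the resulting sum. Apart from a one-paragraph lemma on paths, it uses the distributive law and the fact that probabilities add to one. Section 3 gives the whole proof, and Section 4 derives the other main criterion of Pearl and Robins from the same lemma.

Several ingredients are old. Treating one action at a time is common to all the proofs above, and the weights we use are those of inverse probability weighting [Robins et al. 2000]. Our summation rule is barren-node removal [Shachter 1986]. Lemma 1 is one direction of the pruning test for $d$-separation in Darwiche (2009). Splitting a product along a separation is how Lauritzen et al. (1990) establish independence, and Fritz and Klingler (2023) and Di Guardia et al. (2026) do so with pruned diagrams. What we contribute is the sign argument, which goes from the product straight to the plan formula, together with a brief proof of the pruning lemma.

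## 2 PLANS AND IDENTIFICATION

**Notation:** Let $G$ be a finite directed acyclic graph whose nodes are discrete variables. They are divided into *controls* $X=\{X_1,\dots,X_n\}$, other observed variables called *covariates*, and hidden variables. The outcome $Y$ is any set of covariates. Every node counts as its own ancestor and descendant. The controls are numbered so that none is an ancestor of an earlier one, and $N_k$ is the set of covariates that descend from none of $X_k,\dots,X_n$.

A *path* has distinct nodes and may traverse arrows in either direction. An interior node is a *collider* if both adjacent arrows of the path point into it. A path is *open given $H$* if its colliders are ancestors of $H$ and its other nodes lie outside $H$. Let $G_k$ be $G$ without the arrows leaving $X_k$ and those entering $X_{k+1},\dots,X_n$. We write $(Y\perp X_k\mid H)_{G_k}$ if no path in $G_k$ from $X_k$ to $Y\setminus H$ is open given $H$.

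A causal model attaches to each node $V$ a conditional distribution $p_V=p(v|pa_V)$ given its parents, called the *factor* of $V$. The distribution $P$ is the product of all the factors. The distribution $P(\cdot|\hat x)$ under the plan $x=(x_1,\dots,x_n)$ is the product of the factors of the non-controls, evaluated at $X=x$. The effect $P(y|\hat x)$ is *identifiable* if it is determined by the distribution of the observed variables whenever that distribution is positive.

**Summation rule.** Suppose a product is summed over a set $E$ of variables, and the factors involving these variables are exactly the $p_V$ with $V\in E$. Then those factors and summations can be deleted. Indeed, if children are summed before parents, each factor in turn sums to 1.

## 3 THE SEQUENTIAL BACK-DOOR CRITERION

Given sets of covariates $Z_1,\dots,Z_n$, put

$$\bar Z_k=Z_1\cup\dots\cup Z_k,\qquad H_k=\{X_1,\dots,X_{k-1}\}\cup\bar Z_k .$$

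We write $h_k=(x_1,\dots,x_{k-1},\bar z_k)$ for a value of $H_k$ that agrees with the plan. The sets $Z_k$ may overlap each other and $Y$; terms that give one variable two different values are zero.

**Theorem 1** [Pearl & Robins 1995] *Suppose that, for $k=1,\dots,n$,*

$$Z_k\subseteq N_k, \tag{1}$$

$$(Y\perp X_k\mid H_k)_{G_k}. \tag{2}$$

*Then $P(y|\hat x)$ is identifiable, and*

$$P(y|\hat x)=\sum_{\bar z_n}P(y|\bar z_n,x)\prod_{k=1}^nP(z_k|\bar z_{k-1},x_1,\dots,x_{k-1}). \tag{3}$$

We prove (3) assuming only that $P(x_k|h_k)>0$ whenever $P(h_k)>0$, with the sum taken over those $\bar z_n$ for which $P(\bar z_n,x)>0$. This covers every positive observed distribution.

The example of Section 1 shows the mechanism. Take $Z_1=\emptyset$ and $Z_2=\{Z\}$. With $X_2$ held at $x_2$, the error caused by replacing $p(x_1|u_1)$ with $P(x_1)$ is, once $Z$ has been summed out,

$$\Big[\sum_{u_1}p(u_1)\big(p(x_1|u_1)-P(x_1)\big)\Big]\Big[\sum_{u_2}p(u_2)\,p(y|x_1,x_2,u_2)\Big].$$

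The minus sign is in one bracket and $y$ is in the other. The next lemma shows that (2) always produces such a split.

For a set $H$ not containing $X_k$, form the *pruned graph* $D_k(H)$ from $G_k$ as follows: keep only the ancestors in $G_k$ of $\{X_k\}\cup Y\cup H$, and then delete the arrows leaving $H$.

**Lemma 1** *If $(Y\perp X_k\mid H)_{G_k}$, then no path in $D_k(H)$ joins $X_k$ to $Y\setminus H$.*

**Proof:** Suppose there is such a path. Let $A$ and $B$ be the sets of ancestors, in $D_k(H)$, of $X_k$ and of $Y\setminus H$. Every other node of $D_k(H)$ is an ancestor of $H$, since its directed path to $\{X_k\}\cup Y\cup H$ either meets $H$ or survives the pruning. If $A$ and $B$ meet, take their last common node in a topological order. Directed paths from it to $X_k$ and to $Y\setminus H$ form a path without colliders. If $A$ and $B$ are disjoint, take a shortest path in $D_k(H)$ from $A$ to $B$. Prolong it by a directed path within $A$ to $X_k$ and a directed path within $B$ to $Y\setminus H$. The interior of the shortest path avoids $A\cup B$, so no node is repeated. All colliders lie in that interior, so they are ancestors of $H$. In either case no non-collider is in $H$, because no arrow of $D_k(H)$ leaves $H$. The path obtained is open in $G_k$, a contradiction. □

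**Proof of Theorem 1:** Let $F_k$ be the product of all factors except those of $X_{k+1},\dots,X_n$, evaluated at $X=x$. Thus

$$F_0=P(\cdot|\hat x),\qquad F_k=p_{X_k}F_{k-1},\qquad F_n=P(\cdot\,,x).$$

As with probabilities, an expression such as $F_k(y,\bar z_k)$ denotes the sum of $F_k$ over the non-controls that are not displayed. Put $\pi_k=P(x_k|h_k)$, with $\pi_k=1$ if $P(h_k)=0$. We claim that

$$F_k(y,\bar z_k)=\pi_k\,F_{k-1}(y,\bar z_k). \tag{4}$$

Fix $\bar z_k$. The difference of the two sides is a function of the value $y'$ of $Y\setminus H_k$:

$$e(y')=\sum\,(p_{X_k}-\pi_k)\,F_{k-1}, \tag{5}$$

where the sum is over the variables outside $X\cup Y\cup H_k$.

1. *The error has total zero.* By (1) and the numbering of the controls, none of $X_k,\dots,X_n$ is an ancestor of $H_k$. The summation rule therefore reduces $F_{k-1}(\bar z_k)$ and $P(h_k)$ to the same expression, in which just the factors of the ancestors of $H_k$ remain. Using the ancestors of $H_k\cup\{X_k\}$, we likewise get $F_k(\bar z_k)=P(h_k,x_k)$. Hence
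$$\sum_{y'}e(y')=P(h_k,x_k)-\pi_kP(h_k)=0 .$$

2. *The error has one sign.* Let $D=D_k(H_k)$. If a non-control $V$ occurs in (5) in the factor of another node $W$, then $V\to W$ is an arrow of $G_k$. So the summation rule deletes the factors of all nodes outside $D$. Apart from the constants $x$ and $\bar z_k$, each remaining factor involves only its own node and that node's parents in $D$. The sum therefore splits over the connected components of $D$:
$$e(y')=r\cdot b(y').$$
Here $r$ comes from the component of $X_k$, and by Lemma 1 it does not involve $y'$. The other components give $b(y')\ge0$, since only the factor $p_{X_k}-\pi_k$ can be negative.

A function with one sign and total zero vanishes, which proves (4). Now put

$$S_k=\sum_{\bar z_k}\frac{F_k(y,\bar z_k)}{\pi_1\cdots\pi_k}.$$

Cancelling $\pi_k$ by (4) and summing over $\bar Z_k\setminus\bar Z_{k-1}$ gives $S_k=S_{k-1}$. Therefore

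$$P(y|\hat x)=S_0=S_n=\sum_{\bar z_n}\frac{P(y,\bar z_n,x)}{\pi_1\cdots\pi_n}.$$

Expanding the numerator by the chain rule, in the order $z_1,x_1,\dots,z_n,x_n,y$, gives (3). Its right side involves only observed variables, so the effect is identifiable. □

**Definition 1** *A sequence $Z_1,\dots,Z_n$ is admissible if it satisfies (1) and (2) for every $k$.*

## 4 CHOOSING THE COVARIATES

Theorem 1 checks a proposed sequence. Pearl and Robins also show, in their Theorems 3 and 2 respectively, that it is enough to try one explicit sequence and that minimal choices never lead to a dead end. Let $A_k$ be the set of ancestors of $\{X_k\}\cup Y$ in $G_k$, and let $W_k=A_k\cap N_k$.

**Theorem 2** *Suppose that some admissible sequence exists.*

*(a) The sequence $W_1,\dots,W_n$ is admissible. In particular, (3) holds with $W_k$ in place of $Z_k$.*

*(b) If $Z_1,\dots,Z_{k-1}$ are chosen in turn, each minimal subject to (1) and (2), then some $Z_k$ satisfies (1) and (2).*

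**Proof:** Let $A_k^+$ be the set of ancestors of $\{X_1,\dots,X_k\}\cup Y$ in $G_k$. We use two facts, both proved in Appendix I. The first unwinds the definitions, and the second follows from Lemma 1.

**Lemma 2** $W_1\cup\dots\cup W_k=A_k^+\cap N_k$.

**Lemma 3** *Let $H$ and $H'$ be sets not containing $X_k$, with*
$$\{X_1,\dots,X_{k-1}\}\subseteq H\cap A_k^+\subseteq H'\subseteq A_k^+ .$$
*Then $(Y\perp X_k\mid H)_{G_k}$ implies $(Y\perp X_k\mid H')_{G_k}$.*

For (a), let $H$ be the set $H_k$ of an admissible sequence, and let
$$H'=\{X_1,\dots,X_{k-1}\}\cup(A_k^+\cap N_k).$$
By Lemma 2, $H'$ is the set $H_k$ of the sequence $W_1,\dots,W_n$. By Lemma 3, it satisfies (2).

For (b), we show by induction that $Z_i\subseteq A_i^+\cap N_i$ for $i<k$. By Lemma 2 the sets on the right increase with $i$, so the induction hypothesis puts $Z_1,\dots,Z_{i-1}$ inside $A_i^+$. Lemma 3, applied to $H_i$ and $H_i\cap A_i^+$, then shows that $Z_i\cap A_i^+$ can replace $Z_i$. Minimality gives $Z_i\subseteq A_i^+$. Consequently the choice $Z_k=A_k^+\cap N_k$ makes $H_k$ equal to the set $H'$ of part (a), which satisfies (2). □

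## 5 GENERALIZATIONS

### 5.1 VECTOR OUTCOMES AND CONCURRENT ACTIONS

The proofs did not require each control to be an ancestor of the next, or $Y$ to be a single descendant of $X_n$, or $Y$ to be disjoint from the $Z_k$. Theorem 1 therefore includes the extensions of the criterion given in Theorems 4 and 6 of Pearl and Robins. Their Theorem 7, on adding arrows, is not needed for this.

### 5.2 THE EXPLICIT SEQUENCE FOR A VECTOR OUTCOME

For a vector outcome, $W_k$ should be formed from the ancestors of all of $Y$, as in Section 4. Theorem 5 of Pearl and Robins instead uses the ancestors of $X_k$ and $Y\setminus N_k$, and then adjoins $Y\cap N_k$. Read literally, that choice can fail. Take $n=1$, $Y=\{Y_a,Y_b\}$ and

$$X_1\leftarrow U_1\to C\to Y_a\leftarrow U_2\to Y_b,\qquad X_1\to Y_b,$$

with $U_1$ and $U_2$ hidden. The set $\{C\}$ is admissible. Their prescription gives $\{Y_a\}$, which opens the path from $X_1$ through $C$ to $Y_b$. Section 4 gives the admissible set $\{C,Y_a\}$.

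## APPENDIX I

These two proofs are used only in Section 4.

### Proof of Lemma 2

Clearly $W_k\subseteq A_k^+\cap N_k$. If $w\in W_i$ with $i<k$, then $w\in N_i\subseteq N_k$, and $G_i$ contains a directed path from $w$ to $X_i$ or $Y$. This path cannot enter $X_k,\dots,X_n$. It therefore lies in $G_k$, and $w\in A_k^+$.

Conversely, let $w\in A_k^+\cap N_k$. Unless $w\in W_k$, there is a directed path from $w$ to some $X_i$ with $i<k$. By acyclicity and the numbering of the controls, no node before the end of this path descends from any of $X_i,\dots,X_n$. So $w\in N_i$ and the path lies in $G_i$, which gives $w\in W_i$. □

### Proof of Lemma 3

The lemma combines two known facts on ancestral separators [Pearl & Robins 1995, Lemma 1; see also van der Zander et al. 2014].

Suppose a path in $G_k$ from $X_k$ to $Y\setminus H'$ is open given $H'$. Each of its nodes is an ancestor of an endpoint or of a collider. Each therefore lies in $A_k^+$ and is a node of $D_k(H)$. The endpoints and non-colliders lie in $A_k^+\setminus H'$, hence outside $H$. So the path ends in $Y\setminus H$ and uses no arrow leaving $H$. It is thus a path in $D_k(H)$, contrary to Lemma 1. □

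## APPENDIX II

We justify the remark in Section 1 that the case $n=1$ of Theorem 1 implies the $d$-separation theorem. No proof above depends on it.

Let $P$ factorize over a directed acyclic graph in which $A$, $B$, $C$ are disjoint and $C$ $d$-separates $A$ from $B$. Fix values $a,b,c$ with $P(c)>0$. Add two binary nodes:

- a control $X_1$ with parents $A$, equal to 1 with probability $2/3$ if $A=a$ and $1/3$ otherwise;
- an outcome $Y$ with parents $B\cup C\cup\{X_1\}$, equal to 1 with probability $2/3$ if $(B,C)=(b,c)$ and $1/3$ otherwise.

A path in $G_1$ from $X_1$ to $Y$ either enters $Y$ from a non-collider in $C$ or contains a path from $A$ to $B$ in the original graph. In both cases it is blocked by $C$, so $Z_1=C$ is admissible. Formula (3), with $x_1=y=1$, reads

$$\frac{1+P(b,c)}3=\frac{1+P(c)\,P(b|c,X_1=1)}3 .$$

Hence

$$P(b|c)=P(b|c,X_1=1)=\frac{P(b|c)+P(a,b|c)}{1+P(a|c)},$$

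which rearranges to $P(a,b|c)=P(a|c)\,P(b|c)$. □
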